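# Instrument-Armed Bandits with Repeat Visits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an instrument-armed bandit (IAB), pulling an arm only recommends a treatment, and compliers' regret measures the loss on the units that would follow every recommendation. Beyond two arms, the original guarantees on this regret assume homogeneous treatment effects. We ask how far that assumption can be replaced by seeing each unit $k$ times. With $m\ge3$ arms and no restriction on effects or compliance, we show that the long-run minimax compliers' regret per round is

$$\frac1{\sqrt k}\;\prod_{j=1}^{k}\sqrt{\frac{m-j}{m+j-1}}$$

for $k<m$, up to a factor polynomial in $1+k^2/m$, and is zero for $k\ge m$. The product is about $e^{-k^2/(2m)}$ when $k\ll m$ and measures how well the compliers' best treatment can be identified. The factor $1/\sqrt k$ comes from adapting to each unit. Thus $O(1/\delta^2)$ visits bring the regret per round below $\delta$ for any number of arms, although identification needs order $\sqrt m$ visits. The two gains multiply because of a new one-sided inequality for the subsampled greedy algorithm. We also show that controlling compliers' and intent-to-treat regret together costs $\Theta(\min\{1/\sqrt k,\,m/k\})$ per round.

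# 1 Introduction

A patient in a trial may decline the assigned treatment and take another. Kallus [12] models this as the instrument-armed bandit (IAB) problem and argues for judging algorithms by their regret on the compliers. He shows that this regret generally conflicts with intent-to-treat (ITT) regret. He controls it by assuming that treatment effects are the same on average for all compliance types. That assumption is doubtful when patients refuse treatments because of how they expect to respond to them.

In the IAB problem each patient is seen once. In chronic care, and in crossover and N-of-1 trials, a patient is seen many times. Repeat visits can help in two ways. The experimenter can try several arms on a patient to learn whether the patient is a complier. She can also learn what works for that patient, which makes the question of compliance moot. Both appear to need at least as many visits as arms, since a complier must accept every arm and any arm may be the best one.

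We determine what can be achieved with fewer visits. Each of the two uses gives a partial gain, and the minimax compliers' regret is essentially the product of the two gains. Choosing the better of two algorithms would give only the smaller of the two factors. To obtain the product, we construct a statistic that bounds a unit's regret from above, has essentially nonpositive mean against a randomly drawn arm, and is never much below zero. Mistaking a non-complier for a complier then costs little.

# 2 The IAB Problem with Repeat Visits

We use the notation of [12]. There are $m\ge3$ arms. A unit consists of a compliance type $\chi\in[m]^m$ and a distribution $F$ on $[0,1]^m$. Pulling arm $z$ causes treatment $\chi(z)$ to be applied, and we say the unit *refuses* $z$ if $\chi(z)\ne z$. A *complier* refuses nothing: its type is the identity $\iota$. An instance is an arbitrary distribution of $(\chi,F)$.

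> **The IAB problem with $k$ visits**
> For each unit $i=1,\dots,N$, a hidden pair $(\chi,F)$ is drawn independently of the past. Then, in each of $k$ consecutive rounds $t$:
> 1. hidden rewards $(Y_t(1),\dots,Y_t(m))$ are drawn afresh from $F$, and $\chi_t=\chi$;
> 2. the experimenter pulls $Z_t\in[m]$;
> 3. she observes $X_t=\chi_t(Z_t)$ and $Y_t=Y_t(X_t)$.

The experimenter knows $m$, $k$ and $N$, and the horizon is $T=Nk$. A unit's type is stable across visits, and treatments have no carryover effects. For $k=1$ this is the IAB problem with bounded rewards.

Let $p_\iota=\mathbb P(\chi=\iota)$ and $\theta_x=\mathbb E[\mathbb I[\chi=\iota]Y(x)]$. Let $x^*_\iota$ maximize $\theta_x$ and let $z^*$ maximize $\mathbb E[Y(\chi(z))]$. As in [12],

$$\mathrm{CRegret}(T)=\sum_{t=1}^T\mathbb I[\chi_t=\iota]\,(Y_t(x^*_\iota)-Y_t),\qquad \mathrm{ITTRegret}(T)=\sum_{t=1}^T(Y_t(\chi_t(z^*))-Y_t).$$

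For a given unit, $y_z=\mathbb E[Y(\chi(z))\mid\chi,F]$ denotes its mean reward from arm $z$. The letters $c,C$ denote positive absolute constants.

## 2.1 Background and Related Literature

Bandits with observed noncompliance were studied by Della Penna et al. [8] and Kallus [12]. Later algorithms that learn the best treatment keep a homogeneous or linear structural model [7, 15, 21]. Without homogeneity, effects on compliers are identified by restricting the possible compliance types [1, 10], including in multi-period designs [18]. We make neither kind of restriction.

Running a minimax bandit algorithm [2] separately on each unit gives regret $O(\sqrt{m/k})$ per round, which is vacuous for $k<m$. Latent bandits share information across units by assuming that they form few clusters [14, 16]. Azizi et al. [3] need no clusters and compete with a small set of arms over a sequence of bandit tasks. Their regret per round has a leading term of order $1/\sqrt k$, up to logarithms, for a set of fixed size. That guarantee concerns the total over all tasks, whereas compliers' regret concerns a hidden subset of them. Guarantees for subgroups, such as [5], observe group membership.

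Being a complier is a conjunction of $m$ events, of which we see at most $k$. This links our problem to approximate inclusion–exclusion [11, 13], the approximate degree of AND [6], and population recovery [17]. We take from that work the duality between polynomial approximation and moment matching. The error rate $e^{-\Theta(k^2/m)}$ is known there. We need the constant in the exponent and derive it from classical discrete Chebyshev polynomials [19].

Subsampled greedy, and its analysis by random walks, come from Bayati et al. [4], who study its Bayesian regret. Ordering pulls by running minima is a device of Weber [20]. Learning a distribution over arms by playing it against itself is used for dueling bandits in [9]. The new ingredient is Thm. 5, together with its use to combine identification and adaptation.

# 3 IAB Regret with Repeat Visits

Our results are stated in terms of

$$\gamma=\sqrt{\binom{m-1}{k}\Big/\binom{m+k-1}{k}},\qquad \Lambda=1+\frac{k^2}{m}.$$

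For $k\ge m$ we have $\gamma=0$. For $k<m$ we have $\gamma^2=\prod_{j\le k}\frac{m-j}{m+j-1}$, and $1+x\le e^x$ gives

$$e^{-k^2/(2(m-k))}\le\gamma\le e^{-k^2/(2(m+k))}.\tag{1}$$

In particular $\Lambda\le1+4\log(1/\gamma)$, so powers of $\Lambda$ are only logarithmic factors relative to $\gamma$. All proofs follow the references.

## 3.1 Recommending One Treatment

Suppose first that the trial only has to name a treatment $\hat x$ at its end. The loss that no number of units can remove is

$$\mathsf S(m,k)=\limsup_{N\to\infty}\ \inf_\pi\ \sup_{\text{instances}}\mathbb E_\pi[\theta_{x^*_\iota}-\theta_{\hat x}],$$

where $\pi$ ranges over algorithms. Define

$$\eta(n,d)=\min\Big\{\max_{i\in[n]}|q(i)|:\ q\text{ a real polynomial},\ \deg q\le d,\ q(0)=1\Big\}.$$

**Theorem 1.** *Let $\eta=\eta(m-1,k-1)$. Then $\eta/8\le\mathsf S(m,k)\le2\eta$, and $c\gamma/\sqrt\Lambda\le\eta\le\sqrt2\,\gamma$.*

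So with $k\le\sqrt m$ visits, any recommendation loses a constant in the worst case, however large the trial.

## 3.2 Compliers' Regret

Our main result concerns the compliers within the trial. Let

$$\mathsf C(m,k)=\limsup_{N\to\infty}\ \inf_\pi\ \sup_{\text{instances}}\ \frac1T\,\mathbb E_\pi\mathrm{CRegret}(T).$$

**Theorem 2.** *For all $m\ge3$ and $k\ge1$,*

$$\frac{c}{\sqrt\Lambda}\cdot\frac{\gamma}{\sqrt k}\ \le\ \mathsf C(m,k)\ \le\ C\Lambda\cdot\frac{\gamma}{\sqrt k}.$$

*The lower bound holds for every $N$, not only in the limit.*

With (1), this gives three regimes.

**Corollary 3.**
1. *If $k\le\sqrt m$, then $\mathsf C(m,k)=\Theta(1/\sqrt k)$ while $\mathsf S(m,k)=\Theta(1)$.*
2. *If $k^2/m\to\infty$ and $k/m\to0$, then $\mathsf C(m,k)=k^{-1/2}e^{-(1/2+o(1))k^2/m}$.*
3. *Uniformly sublinear compliers' regret is achievable if and only if $k\ge m$.*

In the first regime the compliers fare almost as well as under their best treatment, although the experimenter may never be able to say which treatment that is.

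The lower bounds do not depend on unusual compliance types. Suppose a refusing unit must take the control treatment, so that $\chi(z)\in\{z,m\}$. The same construction then applies, with $\eta(m-2,k-1)$ in place of $\eta(m-1,k-1)$.

## 3.3 Compliers' and Intent-to-Treat Regret Together

Theorem 3 of [12] shows that with one visit the two regrets cannot in general both be sublinear. To measure the conflict with $k$ visits, let

$$\mathsf J(m,k)=\limsup_{N\to\infty}\ \inf_\pi\ \sup_{\text{instances}}\ \frac1T\max\{\mathbb E_\pi\mathrm{CRegret}(T),\ \mathbb E_\pi\mathrm{ITTRegret}(T)\}.$$

**Theorem 4.** *For all $m\ge3$ and $k\ge1$, $\ \mathsf J(m,k)=\Theta(\min\{1/\sqrt k,\ m/k\})$.*

The conflict therefore never disappears, even when compliers' regret alone can be made sublinear. Screening every unit by trying all arms on it attains the optimal order only once $k$ is of order $m^2$.

# 4 Bandit Algorithms for Repeat Visits

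We start with a routine for a single unit. Its inputs are a distribution $w$ on $[m]$ and an integer $h\ge1$.

> **Greedy($w,h$)**
> Draw $2h$ arms independently from $w$. Treat each draw as a separate *copy*, even if arms repeat, and order the copies at random to break ties.
> A copy has score 2 until it is first pulled. Afterwards its score is the average of its bits, where a pull with reward $Y_t$ yields a $\mathrm{Bernoulli}(Y_t)$ bit.
> For $h^2$ visits, pull the copy with the highest score.
> Return the arm $\hat Z$ pulled at a uniformly random one of these visits.

**Theorem 5.** *For every unit, every $w$ and every $h\ge1$,*

$$\sum_{z=1}^m w_z\,\mathbb E\max\Big\{y_z-y_{\hat Z},\ -\frac{88}{h}\Big\}\le0 .$$

In words, greedy does at least as well as an arm drawn from $w$ even if its losses are counted in full and its wins are capped at $88/h$. There is no error term and no dependence on $m$.

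Next we need to probe compliance. Let $R$ be the number of arms that the unit refuses in a set $\mathcal A\subseteq[m]$, and let $q$ be a polynomial of degree at most $d$ with $q(0)=1$. Expanding $q(R)=\sum_{j\le d}q_j\binom Rj$ gives

$$q(R)=\sum_{S\subseteq\mathcal A,\ |S|\le d}q_{|S|}\,\mathbb I[\text{all arms in $S$ are refused}].$$

Let $B=\sum_S|q_{|S|}|\ge1$. To *probe* $\mathcal A$, draw $S$ with probability $|q_{|S|}|/B$ and pull each arm in $S$. Output $Q=B\operatorname{sign}(q_{|S|})$ if all of them are refused, and $Q=0$ otherwise. This takes at most $d$ visits, and $\mathbb E[Q\mid\chi]=q(R)$.

The full algorithm learns $w$ on a vanishing fraction of the units.

> **Clipped-self-play($h,\epsilon,q$)**
> Let $\lambda=\sqrt{\log(e/\epsilon)}$, $L=(88+\lambda)/h$, $N_0=\lceil N^{2/3}\rceil$, and let $w^{(1)}$ be uniform.
> For each unit $i\le N_0$:
> 1. run Greedy($w^{(i)},h$) to get $\hat Z$;
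> 2. draw $z_i$ uniformly, pull $z_i$ and $\hat Z$ each $h^2$ more times, and let $V_i=\max\{\hat y_{z_i}-\hat y_{\hat Z},-L\}$, where $\hat y$ denotes the average reward in these pulls;
> 3. probe $[m]$ to get $Q_i$, and use any remaining visits arbitrarily;
> 4. set $g_i=m(Q_i+\epsilon)V_i\,e_{z_i}$, and let $w^{(i+1)}$ be the Euclidean projection of $w^{(i)}+g_i/(mB\sqrt{2N_0})$ onto the simplex.
>
> For each later unit, draw $w$ uniformly from $w^{(1)},\dots,w^{(N_0)}$, run Greedy($w,h$), and pull $\hat Z$ at all remaining visits.

**Theorem 6.** *Let $\epsilon\in(0,1]$, and let $q$ have degree at most $d$, with $q(0)=1$ and $|q(i)|\le\epsilon$ for $i\in[m]$. If $3h^2+d\le k$, then on every instance Clipped-self-play satisfies*

$$\frac1T\,\mathbb E_\pi\mathrm{CRegret}(T)\le\frac{180\,\epsilon\sqrt{\log(e/\epsilon)}}{h}+\frac{5mB}{N^{1/3}}.$$

*For $q\equiv1$ and $\epsilon=1$ we have $B=1$, and the same bound also holds for ITT regret.*

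The first term is the product of the two gains. Each unit is weighted by its complier indicator up to an error of $2\epsilon$. Clipping ensures that this error is multiplied by $L$ rather than by 1. The choice $q\equiv1$ already attains the optimal order for $k\le\sqrt m$, and it needs only polynomially many units.

# 5 Conclusion

Repeat visits can stand in for homogeneity in the IAB problem. Up to $\sqrt m$ visits, the gain comes from adapting to each unit, and compliers' regret falls as $1/\sqrt k$. Beyond $\sqrt m$, partial identification multiplies this by a Gaussian-shaped factor, and at $m$ visits the linear term vanishes. If ITT regret also matters, the rate stays at $1/\sqrt k$ until $m^2$ visits.

Two questions remain. The bounds in Thm. 2 differ by a factor of order $\Lambda^{3/2}$. We have also not determined how many units are needed to approach the limit: when $k\gg\sqrt m$, our constant $B$ may be exponentially large.

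# Proofs of Regret Characterizations

We use Pinsker's inequality and the bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ for Bernoulli distributions. For $0\le j\le n$, put

$$G_j(n)=\frac{(n+j)!\,(n-j)!}{n!^2}=\prod_{i=1}^j\Big(1+\frac{2i-1}{n-i+1}\Big)\ge1+\frac{j^2}{n}.$$

Note that $G_k(m-1)=\gamma^{-2}$ for $k<m$.

**Lemma 1.** *If $d,l\ge0$ and $d+l\le n-1$, then*

$$\frac{(l+1)^2}{n\,G_{d+l+1}(n)}\le\eta(n,d)^2\le\frac{2}{G_{d+1}(n)}.$$

*If $d\ge n$, then $\eta(n,d)=0$.*

*Proof.* The discrete Chebyshev polynomial $t_j(x)$ is $j!$ times the $j$th forward difference of $\binom xj\binom{x-n}j$. For $j<n$ these polynomials are orthogonal on $\{0,\dots,n-1\}$, with squared norms $(n+j)!/((2j+1)(n-j-1)!)$ [19, §2.8]. At $x=n$ only the last term of the difference is nonzero, so $t_j(n)=(n+j)!/n!$. Hence $t_j(n)^2/\|t_j\|^2=G_{j+1}(n)-G_j(n)$. Substituting $x=n-i$, expanding in this basis and applying Cauchy–Schwarz, we get

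$$\min\Big\{\sum_{i=1}^nq(i)^2:\ \deg q\le d,\ q(0)=1\Big\}=\frac1{G_{d+1}(n)-1}.\tag{2}$$

Together with $\eta(n,d)\le1$, this gives the upper bound.

For the lower bound, multiply a polynomial attaining $\eta(n,d)$ by the minimizer of (2) for degree $l$. Applying (2) to the product gives

$$\frac1{G_{d+l+1}(n)-1}\le\frac{\eta(n,d)^2}{G_{l+1}(n)-1}\le\frac{n\,\eta(n,d)^2}{(l+1)^2}.$$

If $d\ge n$, take $q(x)=\prod_{i\le n}(1-x/i)$. $\square$

**Lemma 2.** *Let $k<m$, $\eta=\eta(m-1,k-1)$ and $\Delta\in(0,1/2]$. There are two instances, labeled $+$ and $-$, such that:*

1. *they have the same $p_\iota\ge\eta/2$;*
2. *in instance $\pm$, every complier has $Y(1)\sim\mathrm{Bernoulli}(1/2\pm\Delta)$ and $Y(x)=1/2$ for $x\ge2$;*
3. *under any algorithm, the observed data have the same law in both.*

*Proof.* Let $n=m-1$. On polynomials of degree less than $k$, normed by $\max_{i\in[n]}|q(i)|$, the functional $q\mapsto q(0)$ has norm $1/\eta$. By Hahn–Banach, $q(0)=\sum_{i=1}^n\alpha_iq(i)$ for all such $q$, for some $\alpha$ with $\|\alpha\|_1=1/\eta$. The signed measure $\delta_0-\alpha$ annihilates these polynomials, including constants. Normalizing its positive and negative parts gives distributions $\psi_+,\psi_-$ on $\{0,\dots,n\}$ with equal moments up to order $k-1$, and with

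$$\psi_+(0)=\frac{2\eta}{1+\eta}\ge\eta,\qquad\psi_-(0)=0.$$

Generate a unit as follows. Draw a uniform sign $s$, then $R\sim\psi_s$, then a uniformly random $R$-subset of $\{2,\dots,m\}$. The unit refuses exactly the arms in this subset. A refused arm $z$ leads to a fixed treatment in $\{2,\dots,m\}\setminus\{z\}$. Set $Y(x)=1/2$ for $x\ge2$, and in instance $\pm$ let $Y(1)\sim\mathrm{Bernoulli}(1/2\pm s\Delta)$. All compliers have $s=+1$, which gives claims 1 and 2.

For claim 3, fix the earlier data and the algorithm's random seed, and consider a possible record of one unit's $k$ visits. If arm 1 is not pulled in it, its probability does not depend on the instance. Otherwise the record shows the unit's response to at most $k-1$ other arms. Given $R$, the probability of those responses is a polynomial in $R$ of degree at most $k-1$, so its average is the same under $\psi_+$ and $\psi_-$. The probability of the record is this common value times the likelihood of the arm-1 rewards, averaged over $s$. That average is the same in both instances. Induction over units finishes the proof. $\square$

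*Proof of Thm. 1.* We first estimate $\eta$. If $k\ge m$, then $\eta=\gamma=0$. Otherwise let $n=m-1$. Lemma 1 gives $\eta\le\sqrt2\gamma$. For the lower bound there are two cases.

If $k\ge n/4$, take $l=0$. Then $\eta^2\ge\gamma^2/n\ge\gamma^2/(32\Lambda)$.

If $k<n/4$, take $l=\lfloor\sqrt{n/\Lambda}\rfloor$. Then $n\ge5$, $k+l\le3n/4$, $l^2\le n$ and $lk\le\sqrt{nm}\le2n$. Therefore $G_{k+l}(n)/G_k(n)\le e^{8l(k+l)/n}\le e^{24}$, and $\eta^2\ge e^{-24}\gamma^2/\Lambda$.

To bound $\mathsf S$ from below, use Lemma 2 with $\Delta=1/2$. The law of $\hat x$ is the same in both instances. So in one of them $\hat x$ is suboptimal with probability at least $1/2$, at a cost of $p_\iota/2\ge\eta/4$.

To bound $\mathsf S$ from above, let $q$ attain $\eta$, and let $R_x$ count the refusals in $[m]\setminus\{x\}$. Then

$$\theta'_x=\mathbb E\big[\mathbb I[\chi(x)=x]\,Y(x)\,q(R_x)\big]$$

satisfies $|\theta'_x-\theta_x|\le\eta$. For each of $N_0$ units, draw $x$ uniformly, pull it once to observe $(X,Y)$, and probe $[m]\setminus\{x\}$. The vector $m\,\mathbb I[X=x]\,YQ\,e_x$ is unbiased for $\theta'$ and has norm at most $mB$. Let $\hat x$ maximize the average of these vectors. Then

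$$\mathbb E[\theta_{x^*_\iota}-\theta_{\hat x}]\le2\eta+2mB/\sqrt{N_0}.\tag{3}$$

Take $N_0=N$. $\square$

*Proof of Thm. 2.* **Lower bound.** For $k\ge m$, any instance with constant rewards will do. For $k<m$, use Lemma 2 with $\Delta=1/(8\sqrt k)$. Fix a unit and let $n_1$ count its pulls of arm 1. Let $\mathbb P_\pm$ be the law of the data through this unit, given that it is a complier. The earlier data have the same law in both instances, so

$$\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le k\,\mathrm{kl}(\tfrac12+\Delta,\tfrac12-\Delta)\le18k\Delta^2.$$

The total variation distance is thus at most $3/8$. The unit's expected contributions to compliers' regret in the two instances sum to

$$p_\iota\Delta\,(k-\mathbb E_+n_1+\mathbb E_-n_1)\ge p_\iota\Delta k/2.$$

Summing over units, one instance has regret at least $Tp_\iota\Delta/4\ge\eta T/(64\sqrt k)$. Now apply the estimate of $\eta$ in Thm. 1.

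**Upper bound.** Let $h=\lfloor\sqrt{k/(6\Lambda)}\rfloor$.

If $h=0$, then $\Lambda>k/6$. Use (3) with $N_0=\lceil N^{2/3}\rceil$, and pull $\hat x$ on all later units. This gives $\mathsf C\le2\sqrt2\gamma\le7\gamma\sqrt{\Lambda/k}$. This case includes all $k\ge m$.

If $h\ge1$, then $k<m/6$. Put $d=k-3h^2$. We have

$$\frac{G_k(m)}{G_{d+1}(m)}\le\exp\Big(3h^2\cdot\frac{2k}{m-k}\Big)\le e^{6/5},\qquad G_k(m)=\Big(1-\frac{k^2}{m^2}\Big)\gamma^{-2}\ge\frac{35}{36}\gamma^{-2}.$$

By Lemma 1, $\eta(m,d)\le\epsilon:=\min\{1,3\gamma\}$. By (1), $\log(e/\epsilon)\le\Lambda$. Also $1/h\le2\sqrt{6\Lambda/k}$. Thm. 6, proved below, now gives $\mathsf C\le C\Lambda\gamma/\sqrt k$. $\square$

*Proof of Thm. 4.* **Upper bound.** For $k\ge3$, Thm. 6 with $q\equiv1$, $\epsilon=1$ and $h=\lfloor\sqrt{k/3}\rfloor$ gives $\mathsf J\le C/\sqrt k$. For $k\le2$ that bound is trivial.

For $k\ge m$, start each unit by pulling every arm once. This reveals its status $a=\mathbb I[\chi=\iota]$ and gives an unbiased sample of every $\theta^a_z=\mathbb E[\mathbb I[\text{status is }a]\,y_z]$. At the remaining visits, pull the arm that maximizes the estimate of $\theta^a_z$ from earlier units. Since $\mathbb Ey_{z^*}\le\max_z\theta_z^0+\max_z\theta_z^1$, each of these visits adds to either regret at most four times the largest estimation error. The expected error tends to zero uniformly over instances, so $\mathsf J\le m/k$.

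**Lower bound.** Let $\Delta=\min\{\sqrt k,m\}/(20k)$. All units have $Y(2)=1/2$ and $Y(x)=0$ for $x\ge3$. Half are compliers, with $Y(1)\sim\mathrm{Bernoulli}(1/2+\Delta)$. The others have $Y(1)\sim\mathrm{Bernoulli}(1/2-2\Delta)$ and refuse one uniformly random arm in $\{3,\dots,m\}$, taking treatment 2 instead. Then $x^*_\iota=1$ and $z^*=2$.

Fix a unit. Let $n_1$ count its pulls of arm 1, and let $n_0$ count its pulls of arms $3,\dots,m$. Let $\mathbb P_c$ and $\mathbb P_n$ be the laws of the data through this unit, given that it is a complier or a non-complier. Its expected contribution to the sum of the two regrets is at least

$$\tfrac12\mathbb E_c[\Delta(k-n_1)+\tfrac{n_0}2]+\tfrac12\mathbb E_c[-\Delta n_1+\tfrac{n_0}2]+\Delta\,\mathbb E_nn_1=\tfrac{\Delta k}2-\Delta(\mathbb E_cn_1-\mathbb E_nn_1)+\tfrac12\mathbb E_cn_0.$$

Pass from $\mathbb P_c$ to $\mathbb P_n$ in two steps. First add the random refused arm. The two runs agree unless that arm is pulled, which has probability at most $\mathbb E_cn_0/(m-2)$. Then change the mean of treatment 1. This has KL divergence at most $38k\Delta^2$, and hence total variation at most $1/4$. Therefore

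$$\mathbb E_cn_1-\mathbb E_nn_1\le\frac{k\,\mathbb E_cn_0}{m-2}+\frac k4.$$

Since $\Delta k/(m-2)\le1/2$, the contribution is at least $\Delta k/4$. Thus $\mathsf J\ge\Delta/8$. $\square$

# Proofs of Regret Bounds

**Lemma 3.** *Let $S_n$ be the partial sums of independent $\mathrm{Bernoulli}(y)$ bits. Put $a=\inf_{n\ge1}S_n/n$ and $\tau(u)=\inf\{n\ge1:S_n<un\}$ for $u\in[0,1]$. Then $a\le y$ almost surely and $\mathbb P(a>u)\ge y-u$. If $u>y$, then $\mathbb E\tau(u)\le1/(u-y)$.*

*Proof.* The first claim follows from the law of large numbers.

For the second, let $H_n=\min_{1\le i\le n}(S_i-ui)$. Splitting off the first step gives

$$\mathbb EH_{n+1}=y-u+\mathbb E\min\{0,H_n\}.$$

Since $H_{n+1}\le H_n$, it follows that $\mathbb E(H_n)_+\ge y-u$. Since $H_n\le1$, we get $\mathbb P(H_n>0)\ge y-u$. Letting $n\to\infty$ gives $\mathbb P(a\ge u)\ge y-u$. Apply this at levels decreasing to $u$.

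For the third, the walk $S_n-un$ stopped at $\tau(u)$ never falls below $-1$. Wald's identity gives $(u-y)\,\mathbb E\min\{\tau(u),n\}\le1$ for every $n$. $\square$

Now fix a unit and a run of Greedy($w,h$). Give each copy $j$ an infinite tape of bits. Write $U_j$ for its mean, $a_j$ and $\tau_j$ for the quantities in Lemma 3, and $n_j$ for its number of pulls. The *key* of its $n$th pull is the least of its scores after $0,\dots,n-1$ pulls.

**Lemma 4.** *Greedy makes pulls in decreasing order of their keys, with ties between copies broken by the fixed order. Consequently, $n_1$ does not decrease if bits on the tape of copy 1 are raised or if other copies are deleted.*

*Proof.* Compare scores and keys of different copies using the tie-breaking order. Suppose the $n$th pull of copy $j$ has a higher key than the $n'$th pull of another copy $j'$. Until $j$ has been pulled $n$ times, its score is at least the first key. To be pulled $n'$ times, $j'$ must at some point be chosen with score equal to the second key. That cannot happen before the $n$th pull of $j$.

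Raising bits only raises the keys of copy 1, and deleting copies only removes competing pulls. $\square$

*Proof of Thm. 5.* Put $\sigma=1/h$ and $b=h^2$. Let $U'=y_{\hat Z}$, and let $U=y_A$ for an independent $A\sim w$. We must show that $\mathbb E\max\{U-U',-88\sigma\}\le0$.

For $y\in[0,1]$, let $r(y)$ be $2\sigma$ times the expectation of $n_1$ when copy 1 is given mean $y$. By exchangeability of the copies, for every function $\phi$,

$$\mathbb E\phi(U')=\mathbb E[r(U)\phi(U)].\tag{4}$$

In particular $\mathbb Er(U)=1$. By Lemma 4 and a monotone coupling of tapes, $r$ is nondecreasing. We also use the following observation: if another copy $j'$ has $a_{j'}\ge u$, then $n_j\le\tau_j(u)$.

**Step 1: greedy's losses are small.** Let $M=\max_ja_j$ and $M_{-j}=\max_{j'\ne j}a_{j'}$. Give the extra arm $A$ its own tape, with infimum $a_0$. By Lemma 3 and exchangeability,

$$\mathbb E(U-M)_+\le\mathbb P(a_0>M)\le\frac1{2h+1}.$$

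Since $a_j\le U_j$, we have $(M-U_j)_+=(M_{-j}-U_j)_+$. Moreover, $M_{-j}$ is independent of copy $j$. So Lemma 3 gives

$$\mathbb E(M-U')_+\le\frac1b\sum_j\mathbb E\big[(M_{-j}-U_j)_+\,\tau_j(M_{-j})\big]\le\frac{2h}{b},$$

with the convention $0\cdot\infty=0$. Adding the two bounds,

$$\mathbb E(U-U')_+\le3\sigma.\tag{5}$$

**Step 2: good arms are pulled often.** Choose $v\in[0,1]$ with $\mathbb P(U'>v)\le1/8\le\mathbb P(U'\ge v)$, and let $u=v+16\sigma$. We claim that

$$r(y)\ge\frac{y-u}{2\sigma}.\tag{6}$$

We may assume $u<1$. The pulls with key at least $u$ are exactly the first $\tau_j(u)$ pulls of each copy $j$. By Lemma 4,

$$\min\Big\{b,\sum_j\tau_j(u)\Big\}=\sum_j\min\{n_j,\tau_j(u)\}\le\sum_{j:U_j>v}n_j+\sum_{j:U_j\le v}\tau_j(u).$$

The right side has expectation at most $b/8+2h/(16\sigma)=b/4$. By Markov's inequality, the event $\sum_{j\ne1}\tau_j(u)\le b/2$ has probability at least $1/2$. This event is independent of copy 1. If it occurs and $a_1>u$, then $n_1\ge b/2$. Hence $r(y)\ge2\sigma\cdot\frac b2\cdot\frac12(y-u)$, which is (6).

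**Step 3: an easy case.** Let $\ell=v-48\sigma$. If $\mathbb P(U<\ell)\ge1/2$, then by independence $U-U'\le-48\sigma$ with probability at least $1/16$. By (5),

$$\mathbb E\max\{U-U',-88\sigma\}\le3\sigma-48\sigma/16=0.$$

So assume from now on that $\mathbb P(U\ge\ell)>1/2$.

**Step 4: bad arms are pulled rarely.** We claim that for $s>0$ with $\ell-s\ge0$,

$$r(\ell-s)\le10\sigma/s.\tag{7}$$

Give copy 1 mean $\ell-s$. Let $E$ be the event that some copy $j>h$ has $a_j\ge\ell-s/2$. By Lemma 3, each of these $h$ copies does so with probability at least $s/4$. Thus $\mathbb P(E^c)\le e^{-s/(4\sigma)}$.

On $E$ we have $n_1\le\tau_1(\ell-s/2)$, which has mean at most $2/s$.

On $E^c$ we use $n_1\le n_1'$, where $n'_1$ counts the pulls of copy 1 in a run of $b$ visits with only copies $1,\dots,h$. This count is independent of $E$. As a function of the mean of copy 1, its expectation is nondecreasing and averages to $b/h=h$ under the law of $U$. Since $\mathbb P(U\ge\ell)>1/2$, its expectation at $\ell-s$ is at most $2h$.

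Combining the two cases and using $e^{-x}\le1/(ex)$,

$$r(\ell-s)\le\frac{4\sigma}s+4e^{-s/(4\sigma)}\le\frac{10\sigma}s.$$

**Step 5: a pointwise inequality.** By (6), (7) and monotonicity, there is a point $y_0\in[\ell-10\sigma,\,u+2\sigma]$ such that $r\le1$ below $y_0$ and $r\ge1$ above it. Let $t_-=\ell-20\sigma$ and $t_+=u+4\sigma$, so that $t_+-t_-=88\sigma$. We claim that for all $y\in[0,1]$,

$$\big(\min\{y,t_+\}-y_0\big)\,r(y)\ \ge\ \max\{y,t_-\}-y_0.\tag{8}$$

- If $t_-\le y\le t_+$, this says $(y-y_0)(r(y)-1)\ge0$.
- If $y>t_+$, then $r(y)\ge1+(y-t_+)/(2\sigma)$ and $t_+-y_0\ge2\sigma$. So the left side is at least $(t_+-y_0)+(y-t_+)$.
- If $y=\ell-s<t_-$, then $r(y)\le10\sigma/s\le1$ and $y_0-y\le(y_0-\ell+10\sigma)+s$, where the bracket is nonnegative. So $(y_0-y)\,r(y)\le y_0-\ell+20\sigma=y_0-t_-$.

Take expectations in (8) at $y=U$ and use (4). This gives $\mathbb E\min\{U',t_+\}\ge\mathbb E\max\{U,t_-\}$. The theorem follows because

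$$\max\{U-U',-88\sigma\}\le\max\{U,t_-\}-\min\{U',t_+\}.\qquad\square$$

*Proof of Thm. 6.* Fix a unit and a distribution $w$. Let $f_z(w)$ be the expectation, for this unit, of the statistic $V$ in step 2 of the algorithm when Greedy uses $w$ and the drawn arm is $z$. We claim that

$$f_z(w)\ge y_z-\mathbb Ey_{\hat Z},\qquad f_z(w)\ge-L,\qquad\sum_zw_zf_z(w)\le\epsilon/h.\tag{9}$$

The first two inequalities are immediate. For the third, write $\hat y_z-\hat y_{\hat Z}=y_z-y_{\hat Z}+\xi$. Then

$$V\le\max\{y_z-y_{\hat Z},-88/h\}+\max\{\xi,-\lambda/h\}.$$

Given $\hat Z$, the noise $\xi$ has mean zero, and $\mathbb P(\xi<-s)\le e^{-h^2s^2}$ by Hoeffding's inequality. The second term therefore has mean at most $h^{-1}\int_\lambda^\infty e^{-s^2}ds\le\epsilon/h$. By Thm. 5, the first term has nonpositive mean when $z\sim w$. This proves (9).

Let $R$ be the unit's number of refusals and put $\omega=q(R)+\epsilon$. Then $0\le\omega\le2$ and $0\le\omega-\mathbb I[\chi=\iota]\le2\epsilon$. Define $\Gamma_z(w)=\mathbb E[\omega f_z(w)]$, where the expectation is over the unit. By (9),

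$$\mathbb E\big[\mathbb I[\chi=\iota]\,(y_z-y_{\hat Z})\big]\le\Gamma_z(w)+2\epsilon L,\qquad\sum_zw_z\Gamma_z(w)\le2\epsilon/h.\tag{10}$$

Given the unit and the past, $Q_i$ is independent of $(z_i,V_i)$. So the conditional mean of $g_i$ given the past is $\Gamma(w^{(i)})$. Also $\|g_i\|_2\le2mB$.

We use the standard bound for projected gradient ascent [22]. On a convex set of diameter $D$, with $N_0$ gradients of norm at most $G$ and step size $D/(G\sqrt{N_0})$, the regret against any fixed point is at most $DG\sqrt{N_0}$. Here $D=\sqrt2$ and $G=2mB$, so $\sum_i\langle g_i,e_z-w^{(i)}\rangle\le3mB\sqrt{N_0}$ for every $z$. Taking expectations and using (10),

$$\frac1{N_0}\sum_{i=1}^{N_0}\mathbb E\,\Gamma_z(w^{(i)})\le\frac{2\epsilon}h+\frac{3mB}{\sqrt{N_0}}.$$

A later unit's expected total reward is $k\,\mathbb Ey_{\hat Z}$, because $\hat Z$ is a uniformly random one of its first $h^2$ pulls and is pulled thereafter. Apply (10) with $z=x^*_\iota$. The compliers' regret per round on the later units is at most

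$$2\epsilon L+\frac{2\epsilon}h+\frac{3mB}{\sqrt{N_0}}\le\frac{180\,\epsilon\lambda}h+\frac{3mB}{N^{1/3}}.$$

The first $N_0$ units contribute at most $kN_0\le2T/N^{1/3}$ in total. This proves the bound on compliers' regret.

Finally, if $q\equiv1$ and $\epsilon=1$, then $\omega\equiv2$, and (10) also holds with the indicator replaced by 1. Taking $z=z^*$ gives the bound on ITT regret. $\square$
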